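\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The limits of inexactness in the Newton-based matrix splitting iterative method for the generalized absolute value equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} The inexact Newton-based matrix splitting (INMS) iterative method of Yu, Chen and Han [arXiv:2103.10129] for $Ax-B|x|=b$ leaves free both the splitting and the relative residual tolerance $\theta<1$. We ask how large $\theta$ can be for the best splitting, if convergence is required for all right-hand sides, starting points and admissible inner errors. For $n\ge3$, we determine all splittings that allow every $\theta<1$. Each of them makes the iteration a gradient method. Among equations that are uniquely solvable for every $b$, we determine those for which tolerances arbitrarily close to one can be reached by changing the splitting. On the class $\|A^{-1}\|\|B\|\le\rho<1$, the best tolerance in the worst case over all orders lies between $\sqrt{1-\rho^2}$ and $\sqrt{1-\rho^4}$, so it is determined within a factor $\sqrt2$.
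\end{quote}

\section{Introduction}\label{sec:intro}
We consider the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
F(x):=Ax-B|x|-b=0,
\end{equation}
with data $A,B\in\R^{n\times n}$ and $b\in\R^n$, where $|x|$ is taken entry by entry. The choice $B=I$ gives the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|-b=0.
\end{equation}
These equations arise in interval analysis and in linear complementarity problems \cite{rohn,mm}. We call the pair $(A,B)$ \emph{regular} if the GAVE~\eqref{eq:gave} has exactly one solution for every $b$. By the contraction principle, $\|A^{-1}\|\|B\|<1$ implies regularity.

Both the solvability theory and the numerical methods are surveyed in \cite{survey}. Many of the methods, including the Picard method \cite{rhf} and the modified Newton-type method \cite{wcc}, are instances of the Newton-based matrix splitting (NMS) method of Zhou, Wu and Li \cite{zwl}. Each NMS step solves a linear system with a fixed matrix. In the inexact version (INMS) of Yu, Chen and Han \cite{ych}, this solve stops once its residual is at most $\theta\|F(x^k)\|$, where $\theta\in[0,1)$.

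Let us look more closely at the tolerance. Near a nondegenerate zero of a smooth map, the inexact Newton method converges for every $\theta<1$ \cite{des}. Birken \cite{birken} studies related stopping rules for fixed point iterations. For absolute value equations the guarantees are much narrower. The analysis of the inexact semi-smooth Newton method in \cite{bfp} requires $\theta<(1-3\|A^{-1}\|)/(\|A^{-1}\|(\|A\|+3))$. The tolerance of the inexact Douglas--Rachford method in \cite{cyh} depends on an error bound constant. For any splitting, the condition of \cite{ych} forces $\theta<(1-\rho)/(1+\rho)$ with $\rho=\|A^{-1}\|\|B\|$; see Remark~\ref{rem:old}.

However, these conditions are only sufficient. They do not tell whether accurate inner solves are needed, or whether a better splitting would make them unnecessary. This leads to our question: \emph{how inexact can the INMS method be, when the splitting is chosen as well as possible?} We require convergence for all $b$, all starting points and all inner errors that pass the test, and we prove the following.
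\begin{enumerate}
\item For $n\ge3$, three explicit conditions are necessary and sufficient for a splitting to allow every $\theta<1$ (Theorem~\ref{thm:all}). No solvability assumption is made. For the AVE, the matrix of the inner systems has to be diagonal.
\item For a regular pair, each $\theta<1$ is allowed by some splitting if and only if the Jacobians of $F$ have a common block triangular form with symmetric positive definite diagonal blocks, the left transformation being orthogonal (Theorem~\ref{thm:sup}).
\item If $\|A^{-1}\|\|B\|\le\rho<1$, a suitably damped Picard splitting allows any given $\theta<\sqrt{1-\rho^2}$. For each $\theta>\sqrt{1-\rho^4}$, this class contains an AVE, with $A$ symmetric and of condition number one, for which no splitting allows $\theta$ (Theorem~\ref{thm:law}).
\end{enumerate}
We know of no earlier upper bound on the tolerance that holds for all splittings. The main contribution lies in the necessity statements. The convergence proofs adapt familiar arguments, which are credited where they are used.

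Section~\ref{sec:method} recalls the method and defines its best tolerance. The three theorems are proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} concludes.

\textbf{Notations.} The Euclidean and spectral norms are written $\|\cdot\|$. The $i$-th unit vector is $e_i$, and $e$ is the vector of ones. We use $\prec$ and $\preceq$ for the Loewner order, and SPD stands for symmetric positive definite. A matrix is \emph{positive stable} if all its eigenvalues have positive real part. A \emph{sign matrix} is a diagonal matrix $D$ with diagonal entries $\pm1$. We put $J_D=A-BD$ and $\mathcal O_D=\{x:Dx>0\}$, so that $F(x)=J_Dx-b$ on the closure of the orthant $\mathcal O_D$.

\section{The INMS iterative method and its tolerance}\label{sec:method}
The method of \cite{ych} uses a splitting $A=M-N$ and a matrix $\Omega$ such that $P=\Omega+M$ is nonsingular. Since $\Omega+N=P-A$, it depends on these choices only through $P$, and every nonsingular $P$ occurs. We therefore refer to $P$ as the splitting.

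\begin{alg}[The INMS iterative method \cite{ych}]\label{alg}
Choose a nonsingular $P$, a tolerance $\theta\in[0,1)$ and $x^0\in\R^n$. For $k=0,1,\dots$, take any $x^{k+1}$ with
\begin{equation}\label{eq:inms}
\|P(x^{k+1}-x^k)+F(x^k)\|\le\theta\|F(x^k)\|.
\end{equation}
\end{alg}

\begin{thm}[{\cite[Theorem 3.1]{ych}}]\label{thm:old}
Suppose that the GAVE~\eqref{eq:gave} is solvable, and let $q=\|P^{-1}\|(\|P-A\|+\|B\|)$. If $q+\theta(\|P\|\|P^{-1}\|+q)<1$, then Algorithm~\ref{alg} converges linearly to a solution from every $x^0$.
\end{thm}

\begin{rem}\label{rem:old}
If $q<1$, then $\sigma_{\min}(A)\ge\sigma_{\min}(P)-\|P-A\|$ gives $\rho:=\|A^{-1}\|\|B\|\le q$. Hence Theorem~\ref{thm:old} applies only when $\theta<(1-\rho)/(1+\rho)$.
\end{rem}

\begin{definition}
A sequence satisfying \eqref{eq:inms} is a \emph{$\theta$-sequence}. The splitting $P$ \emph{tolerates} $\theta\in(0,1)$ if, for every $b$, every $\theta$-sequence converges. The \emph{best tolerance} of $(A,B)$ is
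\[
\Theta(A,B)=\sup\{\theta\in(0,1):\text{some }P\text{ tolerates }\theta\},\qquad \sup\emptyset=0.
\]
\end{definition}

A splitting that tolerates $\theta$ also tolerates every smaller positive value. It is often convenient to put
\[
y=Px,\qquad G(y)=F(P^{-1}y),\qquad K_D=J_DP^{-1}.
\]
Then \eqref{eq:inms} reads
\begin{equation}\label{eq:y}
y^{k+1}=y^k-u^k,\qquad \|u^k-G(y^k)\|\le\theta\|G(y^k)\|.
\end{equation}
In particular,
\begin{equation}\label{eq:u}
(1-\theta)\|G(y^k)\|\le\|u^k\|\le2\|G(y^k)\|.
\end{equation}
Thus the limit of a convergent $\theta$-sequence solves \eqref{eq:gave}. Moreover, if the residuals decay geometrically, then the sequence converges R-linearly with the same factor.

\section{Convergence analysis}\label{sec:conv}

\subsection{Splittings that tolerate every $\theta<1$}
We begin with two lemmas on the symmetry of the matrices $K_D$.

\begin{lem}\label{lem:sym}
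All the matrices $K_D$ are symmetric if and only if $P^\top A$ is symmetric and $P^\top B$ is diagonal.
\end{lem}
\begin{proof}
We have $P^\top K_DP=P^\top A-P^\top BD$, which proves sufficiency. Conversely, averaging over $D$ and $-D$ shows that $P^\top A$ is symmetric. Comparing two sign matrices that differ only in position $i$ shows that $P^\top Be_ie_i^\top$ is symmetric. Hence $P^\top Be_i$ is a multiple of $e_i$.
\end{proof}

The next lemma turns any asymmetry into a periodic orbit. Its geometric idea comes from demand theory, where failure of the integrability conditions produces the so-called Ville cycles; see Hurwicz and Richter \cite{hr}.

\begin{lem}\label{lem:cycle}
Let $n\ge3$ and let $K_D$ be nonsymmetric. There is a proper subspace $\mathcal E\subset\R^n$, independent of $b$, with the following property. If $F(\bar x)\notin\mathcal E$ for some $\bar x\in\mathcal O_D$, then a nonconstant periodic $\theta$-sequence exists for some $\theta<1$.
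\end{lem}
\begin{proof}
Write $K=K_D$ and $S=(K-K^\top)/2\ne0$. Let $\mathcal E$ be the range of $S$ if $S$ has rank two, and $\{0\}$ otherwise. Put $g=F(\bar x)\notin\mathcal E$. If the form $q^\top Sp$ vanished for all $p,q\perp g$, then $S=ga^\top-ag^\top$ for some nonzero $a\perp g$, and so $g\in\mathcal E$. Hence there are $p,q\perp g$ with $q^\top Sp=-1$. Define the $2\pi$-periodic curves
\[
c(t)=p\cos t+q\sin t,\qquad h(t)=\varepsilon c(t)-\varepsilon^2\,\frac{c(t)^\top Kc(t)}{2\|g\|^2}\,g .
\]
For small $\varepsilon>0$, the curve $y(t)=P\bar x+h(t)$ lies in $P\mathcal O_D$, so $G(y(t))=g+Kh(t)$. Since $c'\perp g$ and $c'^\top Sc=q^\top Sp$, we get, uniformly in $t$,
\[
h'^\top(g+Kh)=\varepsilon^2\Big(c'^\top Kc-\tfrac12(c^\top Kc)'\Big)+O(\varepsilon^3)
=\varepsilon^2c'^\top Sc+O(\varepsilon^3)=-\varepsilon^2+O(\varepsilon^3).
\]
Fix $\varepsilon$ so that this is at most $-\varepsilon^2/2$. For a large integer $m$, let $\eta=2\pi/m$ and $y^k=y(k\eta)$. Then $u^k=y^k-y^{k+1}=-\eta h'(k\eta)+O(\eta^2)$, and
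\[
\|G(y^k)\|^2-\|u^k-G(y^k)\|^2=2G(y^k)^\top u^k-\|u^k\|^2\ge\eta\varepsilon^2-O(\eta^2)>0 .
\]
In particular $u^k\ne0$. As the sequence has period $m$, \eqref{eq:y} holds with a single $\theta<1$.
\end{proof}

\begin{thm}\label{thm:all}
Let $n\ge3$ and $A,B\in\R^{n\times n}$. A splitting $P$ tolerates every $\theta\in(0,1)$ if and only if
\begin{itemize}
\item[\rm(i)] $P^\top A$ is symmetric and $\Lambda:=P^\top B$ is diagonal;
\item[\rm(ii)] $P^\top A+|\Lambda|\preceq P^\top P$;
\item[\rm(iii)] $x^\top P^\top Ax>x^\top\Lambda|x|$ for all $x\ne0$.
\end{itemize}
In this case every $\theta$-sequence converges R-linearly to a solution, with factor at most $\sqrt{1-\mu(1-\theta^2)}$, where $\mu\in(0,1]$ is the least positive eigenvalue of the matrices $K_D$.
\end{thm}
\begin{proof}
Whenever (i) holds, define
\[
\phi(y)=\tfrac12x^\top P^\top Ax-\tfrac12x^\top\Lambda|x|-b^\top y,\qquad x=P^{-1}y.
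\]
This function is $C^1$ with $\nabla\phi=G$, and it is quadratic with Hessian $K_D$ on the closure of $P\mathcal O_D$. Condition (ii) says that $K_D\preceq I$ for all $D$. Condition (iii) says that the homogeneous part $\phi_0(y)=\phi(y)+b^\top y$ is positive for $y\ne0$.

\emph{Necessity.} If some $K_D$ is nonsymmetric, pick $\bar x\in\mathcal O_D$ and choose $b$ with $F(\bar x)\notin\mathcal E$. Lemma~\ref{lem:cycle} gives a nonconvergent $\theta$-sequence. So (i) holds by Lemma~\ref{lem:sym}.

Suppose that $K_Dv=\lambda v$ with $v\ne0$ and $\lambda>1$. Pick $y^*\in P\mathcal O_D$ and choose $b$ with $G(y^*)=0$. For small $\varepsilon>0$, the sequence $y^k=y^*+(-1)^k\varepsilon v$ satisfies \eqref{eq:y} with $\theta=|2-\lambda|/\lambda<1$. So (ii) holds.

Suppose that (iii) fails, and let $v$ minimize $\phi_0$ on the unit sphere. Then $\nabla\phi_0(v)=\lambda v$ with $\lambda=2\phi_0(v)\le0$. For $b=v$ and $y^0=0$, the exact iterates are $y^k=t_kv$ with $t_{k+1}=(1-\lambda)t_k+1$, and they diverge. So (iii) holds.

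\emph{Sufficiency.} Since $t\mapsto|t|$ is $1$-Lipschitz, (ii) and \eqref{eq:y} give
\begin{equation}\label{eq:descent}
\phi(y^{k+1})\le\phi(y^k)-G(y^k)^\top u^k+\tfrac12\|u^k\|^2\le\phi(y^k)-\tfrac12(1-\theta^2)\|G(y^k)\|^2 .
\end{equation}
By (iii), $\phi$ is coercive and each $K_D$ has a positive eigenvalue. Hence $\{y^k\}$ is bounded, $\phi(y^k)$ decreases to a finite limit $\phi_\infty$, and $G(y^k)\to0$.

For all large $k$, the point $y^k$ lies in a closed cone $P\overline{\mathcal O}_D$ that the sequence visits infinitely often. This cone contains a cluster point $\bar y$, and $G(\bar y)=0$, $\phi(\bar y)=\phi_\infty$. Every eigenvalue $\lambda$ of $K_D$ satisfies $\lambda\le\lambda^2/\mu$, so
\[
\phi(y^k)-\phi_\infty=\tfrac12(y^k-\bar y)^\top K_D(y^k-\bar y)\le\frac{\|K_D(y^k-\bar y)\|^2}{2\mu}=\frac{\|G(y^k)\|^2}{2\mu}.
\]
With \eqref{eq:descent}, this yields $\phi(y^{k+1})-\phi_\infty\le(1-\mu(1-\theta^2))(\phi(y^k)-\phi_\infty)$ for large $k$. By \eqref{eq:descent} again, $\|G(y^k)\|^2$ decays with the same factor, and \eqref{eq:u} finishes the proof.
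\end{proof}

\begin{rem}
Once $\phi$ is available, \eqref{eq:descent} is the usual estimate for the gradient method with relative errors \cite{polyak,kmt}. A potential of this kind for the symmetric AVE is used in \cite{noor}. Theorem~\ref{thm:all} shows that gradient methods are the only members of the framework that tolerate every $\theta<1$.
\end{rem}

\begin{cor}\label{cor:explicit}
Let $n\ge3$ and let $B$ be nonsingular. If $P$ tolerates every $\theta\in(0,1)$, then $P^{-1}=\Lambda^{-1}B^\top$ with $\Lambda$ diagonal. For the AVE~\eqref{eq:ave}, $P$ is diagonal.
\end{cor}

This is immediate from (i). So, for nonsingular $B$, arbitrarily crude inner solves are safe only when the inner system can be solved exactly by one product with $B^\top$ and a scaling. When (i) fails, the cycles are in general not confined to special right-hand sides.

\begin{cor}\label{cor:everyb}
Let $n\ge3$, let all $J_D$ be nonsingular, and suppose that {\rm(i)} fails. Then for every $b$ there is a nonconstant periodic $\theta$-sequence with some $\theta<1$.
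\end{cor}
\begin{proof}
Some $K_D$ is nonsymmetric. The set $F(\mathcal O_D)$ is open, so it is not contained in the subspace $\mathcal E$ of Lemma~\ref{lem:cycle}.
\end{proof}

\subsection{Regular pairs with best tolerance one}
We now let $P$ depend on $\theta$. For a regular pair, $F$ is injective, so every $J_D$ is nonsingular. The next lemma bounds the tolerance by a stability radius in the sense of robust control \cite{hp}.

\begin{lem}\label{lem:stable}
Let $(A,B)$ be regular and let $P$ tolerate $\theta\in(0,1)$. Then $(I+\Delta)K_D$ is positive stable for every sign matrix $D$ and every real $\Delta$ with $\|\Delta\|\le\theta$.
\end{lem}
\begin{proof}
Suppose that $w^\top(I+\Delta)K_D=\lambda w^\top$ with $0\ne w\in\mathbb C^n$ and $\operatorname{Re}\lambda\le0$. Choose $b$ so that the unique zero $y^*$ of $G$ lies in $P\mathcal O_D$. The set $\mathcal H=\{y\in\R^n:w^\top(y-y^*)=0\}$ is a proper affine subspace containing $y^*$. We construct a sequence satisfying \eqref{eq:y} that starts and stays outside $\mathcal H$.

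If $y^k\in P\mathcal O_D$, take $u^k=(I+\Delta)G(y^k)$. Then
\begin{equation}\label{eq:grow}
w^\top(y^{k+1}-y^*)=(1-\lambda)\,w^\top(y^k-y^*),\qquad|1-\lambda|\ge1.
\end{equation}
Otherwise take any admissible $y^{k+1}\notin\mathcal H$. This is possible because the admissible points form a ball of radius $\theta\|G(y^k)\|>0$.

The sequence must converge to $y^*$, so it eventually stays in the open set $P\mathcal O_D$. By \eqref{eq:grow}, $|w^\top(y^k-y^*)|$ is then positive and nondecreasing, a contradiction.
\end{proof}

As $\theta\to1$, the splittings may become arbitrarily ill-conditioned. The following lemma deals with this by removing one scale at a time.

\begin{lem}\label{lem:flag}
Let $\mathcal J$ be a nonempty finite set of nonsingular real $n\times n$ matrices. Suppose that for every $\theta\in(0,1)$ there is a real $Z$ such that $(I+\Delta)JZ$ is positive stable for all $J\in\mathcal J$ and all real $\Delta$ with $\|\Delta\|\le\theta$. Then there are an orthogonal $U$ and a nonsingular $V$ such that all $U^\top JV$, $J\in\mathcal J$, are block upper triangular, with a common partition and SPD diagonal blocks.
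\end{lem}
\begin{proof}
We use induction on $n$. Take $\theta_j\to1$ and corresponding matrices $Z_j$, scaled so that $\|Z_j\|=1$. Along a subsequence, $Z_j\to Z\ne0$. A positive stable matrix has positive trace, so
\[
\tr((I+\Delta)JZ)\ge0\qquad(J\in\mathcal J,\ \|\Delta\|\le1).
\]
Write $JZ=OH$ with $O$ orthogonal and $H\succeq0$, and take $\Delta=-O^\top$. In the Frobenius norm, $\|(O-I)H^{1/2}\|_F^2=2\tr H-2\tr(OH)\le0$. Hence $JZ=H$ is symmetric positive semidefinite for each $J$. If $Z$ is nonsingular, as it is for $n=1$, take $U=I$ and $V=Z$.

Otherwise let $U=[U_1\ U_2]$ be orthogonal, with the columns of $U_2$ spanning $\ker Z$. Complete $ZU_1$ to a nonsingular $V=[ZU_1\ V_2]$. Each $JZ$ is symmetric with kernel $\ker Z$, so
\[
U^\top JV=\begin{pmatrix}J_{11}&J_{12}\\0&J_{22}\end{pmatrix},\qquad J_{11}\text{ SPD},\qquad V^{-1}ZU=\diag(I,0).
\]
Replace $J$ by $U^\top JV$ and $Z_j$ by $V^{-1}Z_jU$. Since $U$ is orthogonal, this preserves the stability hypothesis. Now $Z_j\to\diag(I,0)$. For large $j$, block elimination gives
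\[
Z_j=L_j\diag(X_j,Y_j)R_j,\qquad L_j\to I,\quad R_j\to I .
\]
Fix $\theta<1$. For $J\in\mathcal J$ and $\|\Delta'\|\le\theta$, define $\Delta$ by
\[
I+\Delta=R_j^{-1}\diag(I,I+\Delta')\,JL_j^{-1}J^{-1}.
\]
Then $\|\Delta\|\le\theta+o(1)$ uniformly in $J$ and $\Delta'$. Fix $j$ so large that always $\|\Delta\|\le\theta_j$. The positive stable matrix $(I+\Delta)JZ_j$ is similar to $\diag(I,I+\Delta')\,J\diag(X_j,Y_j)$, which is block upper triangular with last block $(I+\Delta')J_{22}Y_j$. So this block is positive stable, and the set of matrices $J_{22}$ satisfies the hypothesis of the lemma. Let $U',V'$ be given for it by induction. Then $U\diag(I,U')$ and $V\diag(I,V')$ work for the original set.
\end{proof}

\begin{thm}\label{thm:sup}
Let $(A,B)$ be regular. Then $\Theta(A,B)=1$ if and only if there are an orthogonal $U$ and a nonsingular $V$ such that, for all sign matrices $D$, the matrices $T_D=U^\top(A-BD)V$ are block upper triangular, with a common partition and SPD diagonal blocks. If there are $s$ blocks, then any given $\theta\in(0,1)$ is tolerated, with R-linear convergence, by
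\begin{equation}\label{eq:graded}
P=U\diag(\varepsilon^{-1}I,\varepsilon^{-2}I,\dots,\varepsilon^{-s}I)V^{-1}
\end{equation}
for all sufficiently small $\varepsilon>0$.
\end{thm}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:stable} and~\ref{lem:flag}. For sufficiency we use the graded step sizes in \eqref{eq:graded}, a device due to Fisher and Fuller \cite{ff} for exact linear iterations.

Put $z=V^{-1}x$ and $H(z)=U^\top F(Vz)$, with blocks $z_\nu$ and $H_\nu$ for $1\le\nu\le s$. Let $L=\max_D\|T_D\|$, and let $\sigma>0$ be the least eigenvalue of all the diagonal blocks. The map $H$ is continuous and piecewise affine with linear parts $T_D$. Hence it is $L$-Lipschitz, and $H_\nu$ depends only on $z_\nu$ and $w=(z_{\nu+1},\dots,z_s)$. For fixed $w$, the Lipschitz map $H_\nu(\cdot,w)$ has almost everywhere a symmetric Jacobian between $\sigma I$ and $LI$. It is therefore the gradient of a $\sigma$-strongly convex function $\phi_\nu(\cdot,w)$. Define
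\[
\psi_\nu(z_\nu,w)=\phi_\nu(z_\nu,w)-\min\phi_\nu(\cdot,w)=\max_h\int_0^1h^\top H_\nu(z_\nu-th,w)\,dt .
\]
By strong convexity, $0\le\psi_\nu\le\|H_\nu\|^2/(2\sigma)$, and the maximizer satisfies $\|h\|\le\|H_\nu\|/\sigma$. Using the maximizer for $w'$ as a trial vector for $w$ gives
\begin{equation}\label{eq:couple}
\psi_\nu(z_\nu,w')-\psi_\nu(z_\nu,w)\le\frac L\sigma\|H_\nu(z_\nu,w')\|\,\|w'-w\| .
\end{equation}

A step of Algorithm~\ref{alg} has the form $z_\nu^+=z_\nu-\varepsilon^\nu v_\nu$ with $\|v-H(z)\|\le\theta r$, where $r=\|H(z)\|$. For $\varepsilon\le\min\{1,1/L\}$ we have
\[
\|v\|\le2r,\qquad \|H(z^+)\|\le3r,\qquad \|w^+-w\|\le2\varepsilon^{\nu+1}r.
\]
First move $z_\nu$ and use the Lipschitz bound on $H_\nu$. Then move $w$ and use \eqref{eq:couple}. This gives
\[
\psi_\nu(z^+)\le\psi_\nu(z)-\varepsilon^\nu H_\nu(z)^\top v_\nu+\frac L2\varepsilon^{2\nu}\|v_\nu\|^2+\frac{6L}{\sigma}\varepsilon^{\nu+1}r^2 .
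\]
Let $\Psi=\sum_\nu\varepsilon^{-\nu}\psi_\nu$. Since $H(z)^\top v\ge(1-\theta)r^2$,
\[
\Psi(z^+)\le\Psi(z)-\big[1-\theta-\varepsilon L(2+6s/\sigma)\big]r^2 .
\]
The bracket is positive for small $\varepsilon$, and $0\le\Psi(z)\le\varepsilon^{-s}r^2/(2\sigma)$. So $\Psi$, and then $r=\|F(x)\|$, decay geometrically along every $\theta$-sequence.
\end{proof}

For the AVE, the criterion can be read off from $A$.

\begin{cor}\label{cor:ave}
Let $(A,I)$ be regular. Then $\Theta(A,I)=1$ if and only if, for each irreducible diagonal block $A_\nu$ in the Frobenius normal form of $A$, there is a nonsingular diagonal $\Lambda_\nu$ such that $\Lambda_\nu A_\nu$ is symmetric and $\Lambda_\nu A_\nu\succ|\Lambda_\nu|$.
\end{cor}
\begin{proof}
Suppose that the $\Lambda_\nu$ exist. Take a permutation matrix $U$ that brings $A$ to block upper triangular normal form, and let $V=U\diag(\Lambda_\nu^{-1})$. The diagonal blocks of $T_D$ are $\Lambda_\nu^{-1}(\Lambda_\nu A_\nu-\Lambda_\nu D_\nu)\Lambda_\nu^{-1}$ with sign matrices $D_\nu$, and these are SPD.

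Conversely, take $U,V$ from Theorem~\ref{thm:sup}. Let $\mathcal U_\nu,\mathcal V_\nu$ be the spans of their first $\nu$ block columns. Then $(A-D)\mathcal V_\nu=\mathcal U_\nu$ for all $D$, so $e_ie_i^\top\mathcal V_\nu\subset\mathcal U_\nu$ for all $i$. Thus the smallest coordinate subspace containing $\mathcal V_\nu$ lies in $\mathcal U_\nu$. Comparing dimensions, $\mathcal V_\nu=\mathcal U_\nu$ is a coordinate subspace, and it is invariant under $A$.

After a permutation of coordinates, $A$ and $V$ are therefore block upper triangular and $U$ is block diagonal. With $\Lambda_\nu=U_{\nu\nu}V_{\nu\nu}^{-1}$, all matrices $(A_{\nu\nu}-D_\nu)\Lambda_\nu^{-1}$ are SPD. By Lemma~\ref{lem:sym}, $\Lambda_\nu$ is diagonal and $\Lambda_\nu A_{\nu\nu}$ is symmetric. The choice $D_\nu=\operatorname{sign}\Lambda_\nu$ gives $\Lambda_\nu A_{\nu\nu}\succ|\Lambda_\nu|$. Finally, $A_{\nu\nu}$ has a symmetric zero pattern. So it is, up to a permutation, a direct sum of irreducible blocks of $A$, and these inherit both properties.
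\end{proof}

In particular, if $(A,I)$ is regular and $A$ is irreducible and cannot be made symmetric by a nonsingular row scaling, then there is a $\theta<1$ that no splitting tolerates.

\subsection{The best tolerance under the norm condition}
For $0<\rho<1$, let $\Theta_\rho$ be the infimum of $\Theta(A,B)$ over all pairs, of all orders, with $A$ nonsingular and $\|A^{-1}\|\|B\|\le\rho$. The following certificate excludes all splittings at once.

\begin{lem}\label{lem:cert}
Let $(A,B)$ be regular and $\theta\in(0,1)$. Suppose that a nonempty finite list of sign matrices $D_l$ and real matrices $\Delta_l$ with $\|\Delta_l\|\le\theta$ satisfies
\begin{equation}\label{eq:cert}
\sum_lJ_{D_l}^{-1}(I+\Delta_l)^{-1}=0 .
\end{equation}
Then no splitting tolerates $\theta$.
\end{lem}
\begin{proof}
If $P$ tolerates $\theta$, then by Lemma~\ref{lem:stable} each $PJ_{D_l}^{-1}(I+\Delta_l)^{-1}$ is the inverse of a positive stable matrix, and so has positive trace. By \eqref{eq:cert}, these traces sum to zero.
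\end{proof}

\begin{thm}\label{thm:law}
Let $\rho,\theta\in(0,1)$.
\begin{itemize}
\item[\rm(a)] If $\|A^{-1}\|\|B\|\le\rho$ and $\delta:=\sqrt{1-\theta^2}-\rho>0$, then $P=A/\gamma$ tolerates $\theta$ for every $\gamma\in(0,\delta/8]$.
\item[\rm(b)] If $\theta>\min\{\sqrt{1-\rho^4},\,(1+\rho^2)^{-1/2}\}$, then there is a symmetric orthogonal matrix $Q$ such that no splitting tolerates $\theta$ for the AVE~\eqref{eq:ave} with $A=Q/\rho$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:law}
\sqrt{1-\rho^2}\ \le\ \Theta_\rho\ \le\ \min\Big\{\sqrt{1-\rho^4},\ \frac1{\sqrt{1+\rho^2}}\Big\}.
\end{equation}
\end{thm}
\begin{proof}
(a) Write $f=F(x^k)$ and $u=u^k$. Since $x^{k+1}-x^k=-\gamma A^{-1}u$, we have $F(x^{k+1})=f-\gamma u+w$ with $\|w\|\le\gamma\rho\|u\|$. By \eqref{eq:y},
\[
2f^\top u\ge\|u\|^2+(1-\theta^2)\|f\|^2\ge2\sqrt{1-\theta^2}\,\|f\|\|u\|.
\]
Using \eqref{eq:u} and $\gamma\le\delta/8$, we obtain
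\[
\|F(x^{k+1})\|^2\le\|f\|^2-2\gamma\delta\|f\|\|u\|+4\gamma^2\|u\|^2\le\big(1-\gamma\delta(1-\theta)\big)\|f\|^2 .
\]

(b) For a symmetric orthogonal $Q$ and $A=Q/\rho$, the pair $(A,I)$ is regular and $J_D=(I-\rho DQ)A$. Put
\[
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
First take $Q=X$. Since $YX$ is orthogonal and skew-symmetric, the matrices $\Delta_\pm=-(I\mp\rho YX)^{-1}$ have norm $(1+\rho^2)^{-1/2}$. Moreover $(I+\Delta_\pm)J_{\pm Y}=J_{\pm Y}-A=\mp Y$. The two inverses sum to zero, so Lemma~\ref{lem:cert} settles the case $\theta\ge(1+\rho^2)^{-1/2}$.

For the other bound we use the signed adjacency matrix of the hypercube, known from Huang's proof of the sensitivity conjecture \cite{huang}. Let $m\ge2$, $n=2^m$ and
\[
\Gamma_j=Y^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(m-j)},\qquad Q=\frac1{\sqrt m}\sum_{j=1}^m\Gamma_j .
\]
The $\Gamma_j$ are symmetric and pairwise anticommuting, and $\Gamma_j^2=I$. So $Q$ is symmetric and orthogonal.

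Fix an integer $0<r<m$ and put $c=1-2r/m$. For each $r$-element subset $T\subset\{1,\dots,m\}$, let $D_T$ be the Kronecker product with factor $Y$ in the positions of $T$ and $I_2$ elsewhere. This is a sign matrix, and
\[
Q_T:=D_TQD_T=\frac1{\sqrt m}\Big(\sum_{j\notin T}\Gamma_j-\sum_{j\in T}\Gamma_j\Big).
\]
Hence $Q_TQ+QQ_T=2cI$, and the average of $Q_T$ over all $T$ is $cQ$. As $Q_TQ=(D_TQ)^2$ is orthogonal, it follows that
\begin{equation}\label{eq:ST}
(D_TQ)^2=cI+S_T,\qquad S_T^\top=-S_T,\qquad S_T^2=-(1-c^2)I,\qquad\sum_TS_T=0 .
\end{equation}
Let $a=1-\rho^2c$ and $W_T=I-\rho^2(D_TQ)^2=aI-\rho^2S_T$. Then
\[
J_{D_T}^{-1}+J_{-D_T}^{-1}=2A^{-1}W_T^{-1},\qquad W_T^\top W_T=(1-2\rho^2c+\rho^4)I .
\]
Define $\Delta_T=-aW_T^{-1}$. Then
\[
\|\Delta_T\|=\tau(c):=\frac{1-\rho^2c}{\sqrt{1-2\rho^2c+\rho^4}}<1,\qquad (I+\Delta_T)W_T=-\rho^2S_T .
\]
By \eqref{eq:ST},
\[
\sum_T\big(J_{D_T}^{-1}+J_{-D_T}^{-1}\big)(I+\Delta_T)^{-1}=\frac{2}{\rho^2(1-c^2)}\,A^{-1}\sum_TS_T=0 .
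\]
So no splitting tolerates $\tau(c)$, by Lemma~\ref{lem:cert}. The numbers $1-2r/m$ are dense in $(-1,1)$, and $\tau(\rho^2)=\sqrt{1-\rho^4}$. If $\theta>\sqrt{1-\rho^4}$, we can therefore choose $m$ and $r$ with $\tau(c)\le\theta$. This proves (b), and \eqref{eq:law} follows.
\end{proof}

\begin{rem}
The two sides of \eqref{eq:law} differ by a factor of at most $\sqrt{1+\rho^2}<\sqrt2$, and they give $\Theta_\rho=1-\rho^2/2+O(\rho^4)$ as $\rho\to0$. As $\rho\to1$, the correct order is $\sqrt{1-\rho}$, whereas Theorem~\ref{thm:old} reaches only the order $1-\rho$. The splitting in (a) is the damped Picard splitting, which for $B=I$ is the Douglas--Rachford splitting of \cite{cyh}. Thus no choice of $\Omega$ and $M$ improves its worst-case tolerance by more than a factor $\sqrt2$.
\end{rem}

\section{Examples}\label{sec:ex}
The following examples are verified by exact calculation.

\begin{exam}[The test problem of \cite{ych} with shift $4$]
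Let $\hat M$ be the five-point Laplacian on a square grid with $n\ge4$ nodes, $B=\hat M+3I$ and $A=B+2I$. The matrix $B^{-1}$ is symmetric with positive entries, because $B$ is an irreducible symmetric nonsingular M-matrix. Condition (i) of Theorem~\ref{thm:all} requires that $P^\top=\Lambda B^{-1}$ and that $\Lambda+2\Lambda B^{-1}$ be symmetric, so $\Lambda=\lambda I$. Condition (iii) then means $\lambda>0$, and (ii) means $2B(B+I)\preceq\lambda I$. Hence the splittings that tolerate every $\theta<1$ are exactly
\[
P=\lambda B^{-1},\qquad\lambda\ge2\|B\|(\|B\|+1).
\]
The Jacobi, Gauss--Seidel and SOR splittings tested in \cite{ych} have zero entries, so they violate (i). All $J_D=B(I-D+2B^{-1})$ are nonsingular. By Corollary~\ref{cor:everyb}, each of these splittings has, for every $b$, a nonconstant periodic $\theta$-sequence with some $\theta<1$. This does not conflict with the experiments in \cite{ych}, where the tolerance tends to zero.
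\end{exam}

\begin{exam}[Several solutions]
Let $n=3$, $A=\frac34I+ee^\top$, $B=I$ and $P=5I$. Here $\|A^{-1}\|=4/3$, and both $\frac4{11}e$ and $\frac1{13}(28,-4,-4)^\top$ solve the AVE with $b=e$. Conditions (i) and (ii) hold, since $\|A\|+1<5$. Condition (iii) is clear for $x\le0$. Otherwise let $p>0$ and $-q\le0$ be the sums of the positive and the negative entries of $x$. At most two entries are negative, so
\[
x^\top Ax-x^\top|x|\ge-\tfrac14p^2+\tfrac78q^2+(p-q)^2>0 .
\]
Thus $P$ tolerates every $\theta<1$, although the pair is not regular.
\end{exam}

\begin{exam}[No single splitting suffices]
Let $n\ge3$, $A=2I+e_1e_2^\top$ and $B=I$. The pair is regular, by back substitution, and $\Theta(A,I)=1$ by Corollary~\ref{cor:ave}. No nonsingular diagonal $P$ makes $PA$ symmetric. By Theorem~\ref{thm:all}, the splitting must depend on $\theta$.
\end{exam}

\begin{exam}[A barrier in small dimension]
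The matrices in Theorem~\ref{thm:law}(b) can be very large. At the cost of a factor $2$ in place of $\sqrt2$, small ones suffice. Let $\ell\ge3$ be an integer and $\rho=(\cos(\pi/\ell))^{1/4}$. We construct an AVE of order $8\ell$, with $\rho A$ orthogonal, for which no splitting tolerates
\[
\sin(\pi/\ell)=\sqrt{1-\rho^8}\le2\sqrt{1-\rho^2}.
\]
The idea is to write a scalar as a product of four symmetries, as in \cite{hk,radjavi}. We identify $\mathbb C^{4\ell}$ with $\R^{8\ell}$. This preserves norms, sums, products and inverses, and it maps sign matrices to sign matrices.

Let $\zeta=\exp(\mathrm i\pi/\ell)$. On $\mathbb C^\ell$, with indices modulo $\ell$, define the unitary involutions
\[
R_1e_j=e_{-j},\quad R_2e_j=\zeta^{2j}e_{-j},\quad R_3e_j=\zeta^{2j-2}e_{2-j},\quad R_4e_j=e_{2-j}.
\]
They satisfy $R_4R_3R_2R_1=\zeta^{-2}I$. Put $R=\diag(R_1,\dots,R_4)$ and $C(v_1,v_2,v_3,v_4)=(\zeta v_4,v_1,v_2,v_3)$. Then $C^4=\zeta I$ and $(RC)^4=\bar\zeta I$. Write $R=WD_0W^*$, where $W$ is block diagonal and unitary and $D_0$ is a sign matrix. Set $Q=W^*CW$ and $A=Q^*/\rho$. Then $J_D=(I-\rho DQ)A$, the matrix $Q$ shifts the four blocks cyclically, $Q^4=\zeta I$ and $(D_0Q)^4=\bar\zeta I$.

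For each of the $16$ matrices $E=\diag(\pm I,\pm I,\pm I,\pm I)$, we have $E(DQ)E=D^EQ$, where $D^E=EDQEQ^*$ is again a sign matrix. Averaging the Neumann series over $E$ keeps only the powers divisible by four. With $w=1-\rho^4\zeta$, this gives
\[
\frac1{16}\sum_EJ_{I^E}^{-1}=\frac{A^{-1}}{w},\qquad\frac1{16}\sum_EJ_{D_0^E}^{-1}=\frac{A^{-1}}{\bar w}.
\]
Use $\Delta=-(\operatorname{Re}w/w)I$ in the first group and $\bar\Delta$ in the second. Both have norm $\sin(\pi/\ell)$. Since $(I+\Delta)w=\mathrm i(\operatorname{Im}w)I=-(I+\bar\Delta)\bar w$, the identity \eqref{eq:cert} holds, and Lemma~\ref{lem:cert} applies.

For $\ell=6$ we obtain an AVE of order $48$ with $\|A^{-1}\|=(3/4)^{1/8}<0.965$. Its exact Picard iteration is a contraction, yet no splitting tolerates the constant value $\theta=1/2$.
\end{exam}

\section{Conclusions}\label{sec:end}
We have studied how much inexactness the freedom of splitting can provide in the INMS iterative method. For $n\ge3$, the splittings that tolerate every $\theta<1$ are characterized, and they are all gradient methods. The regular pairs with best tolerance one are also characterized. On the class $\|A^{-1}\|\|B\|\le\rho<1$, the worst-case best tolerance is $\sqrt{1-\rho^2}$ up to a factor $\sqrt2$. We have not determined its exact value. All the negative results concern worst-case errors under the Euclidean test \eqref{eq:inms} with a fixed splitting, and a particular inner solver may behave better.

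\end{document}
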